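\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\algoname}{\texttt{SweepQuantiles}}

\title{Differentially Private Quantiles by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Kaplan, Schnapp and Stemmer (2021) states that $m$ quantiles can be released under $\eps$-differential privacy with rank error $O(\log m\cdot\log(\psi m/\beta)/\eps)$, where $\psi$ is the spread of the data and $\beta$ is the failure probability. We give a short, self-contained proof of this guarantee. We analyze a closed-form algorithm, which we call \algoname~(SQ). Its privacy follows from one change of variables, and its accuracy from one use of Markov's inequality. The proof gives the stronger bound $O((\log\psi+\log m\log(m/\beta))/\eps)$. The change of algorithm is necessary: we show that the original recursive algorithm does not satisfy the stated bound.
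\end{abstract}

\section{Introduction}

A numerical dataset is often summarized by its median, quartiles or percentiles. An exact quantile is typically the record of one person, so publishing it may harm that person. \emph{Differential privacy} (DP) prevents this by limiting the influence of each record on the distribution of the output. We consider the following task.

\begin{definition}[The DP-Quantiles Problem]
The input is a set $X$ of points $x_1<\dots<x_n$ in an interval $(a,b)$, together with fractions $0<q_1\le\dots\le q_m<1$. A DP algorithm must output $v_1,\dots,v_m$ with small error
\[
\Err=\max_{j\in[m]}\bigl|r_X(v_j)-\lfloor q_jn\rfloor\bigr|,
\]
where $r_X(v)=|\{x\in X: x<v\}|$ is the \emph{rank} of $v$.
\end{definition}

Put $x_0=a$, $x_{n+1}=b$ and $\psi=(b-a)/\min_k(x_{k+1}-x_k)$. The main theorem of \citet[Theorem~3.3]{KSS} states that their recursive algorithm, \texttt{ApproximateQuantiles} (AQ), is $\eps$-DP and that with probability at least $1-\beta$ its error is at most\footnote{We write $\log$ for the base-2 logarithm. The original uses one symbol for all logarithms. We read the first, which counts recursion levels, in base 2, and the others as natural logarithms, which is the stronger reading. Inside $O(\cdot)$, the term $\log m$ stands for $\log m+1$.}
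\begin{equation}\label{eq:B}
B\triangleq 2(\log m+1)\,\frac{\ln(\psi m/\beta)}{\eps}
=O\left(\frac{\log m\,(\log\psi+\log m+\log\frac1\beta)}{\eps}\right).
\end{equation}
Their proof bounds the error of each recursive call as if its privacy parameter were $\eps$, although it is $\eps/(\log m+1)$. Later papers accordingly quote the theorem with an extra factor of $\log m+1$ \citep{LGG,IBK}. In this work we prove the guarantee without that factor.

\subsection{Our Contributions}

We present \algoname, an $\eps$-DP algorithm that, like AQ, accepts arbitrary quantiles, keeps $n$ private, and is not told $\psi$ or $\beta$ (Section~\ref{sec:algo}). For all $\eps>0$, $m\ge1$ and $\beta\in(0,1)$, we prove that with probability at least $1-\beta$ its error is
\[
O\left(\frac{\log\psi+\log m\,\log(2m/\beta)}{\eps}\right)
\]
(Theorem~\ref{thm:main}). This implies the asymptotic bound in~\eqref{eq:B}. The proof has no subproblems between which errors must be tracked, and it uses no composition theorem or other result on differential privacy.

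A second choice of parameters recovers the explicit bound $B$, including the constant $2$, in the usual range $\eps\le1$ (Theorem~\ref{thm:const}). For $m\le2$ the bound $B$ is elementary for every $\eps$ (Appendix~\ref{app:single}).

Our statement departs from the original in two ways. First, the algorithm is different, and it has to be: the error of AQ can be $\Omega(B\log m)$, even for uniform quantiles (Appendix~\ref{app:aq}). Second, when $\eps>1$ and $m\ge3$ we prove the bounds $O(B)$ and $B+4$, but not $B$ itself.

\subsubsection{A Technical Overview of Our Construction: Algorithm \algoname}

Give each point $u>a$ the weight $e^{\eta r_X(u)}$, where $\eta>0$ is a parameter. We choose noisy target ranks $T_j\approx q_jn$ and sweep the line from left to right. We make the $j$th cut when the weight collected since the previous cut reaches $e^{\eta T_j}$. The cuts are our estimates. The analysis rests on two observations.
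\begin{enumerate}
\item The cuts determine $T$. Fix the cuts and insert a data point. This multiplies all weights to its right by $e^\eta$, so $T$ moves by a vector $(0,\dots,0,\theta,1,\dots,1)$ with $\theta\in[0,1]$. Tree-structured noise hides such a shift.
\item The weight grows exponentially with the rank, so the rank of the $j$th cut is roughly between $T_j$ and $\max_{i\le j}T_i+\ln(\psi m)/\eta$. Earlier cuts cost only a factor $m$ inside a logarithm, however close together the quantiles are.
\end{enumerate}

\subsection{Related Work}

\citet{Smith} estimated one quantile with the exponential mechanism of \citet{MT}. \citet{GJK} used one exponential mechanism for all $m$ quantiles, and \citet{KSS} applied Smith's mechanism recursively.

The closest work is that of \citet{IBK}, and the idea of perturbing the target ranks with continual-counting noise \citep{DNPR,CSS} is theirs. They run a single-quantile mechanism on a slice of the data around each noisy rank, and obtain the same order of error as Theorem~\ref{thm:main}. Their slices must be disjoint, and their pure DP result assumes that consecutive quantiles are $\Omega(m\log m\log\psi/(\eps n))$ apart. Their proof builds injections between noise vectors to get approximate DP, and then converts to pure DP. The sweep removes this assumption and both of these steps.

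Our noise is L\'evy's midpoint construction with Laplace variables, which is essentially the cumulative form of the wavelet noise of \citet{XWG}. Left-to-right scans with noisy thresholds were used by \citet{DNRR} to partition a discrete domain, and by \citet{Durfee} to find one quantile. Partial sums of exponentiated counts appear in Durfee's analysis of Gumbel noise. We are not aware of an earlier use of the deterministic sweep or of its analysis by a change of variables.

\section{Preliminaries}

Two databases are \emph{neighbors} if one is the other with a single point added.

\begin{definition}[\citet{DMNS}]
A randomized algorithm $\mathcal A$ is $\eps$-DP if $\Pr[\mathcal A(X)\in S]\le e^\eps\Pr[\mathcal A(X')\in S]$ for all neighbors $X,X'$ and all measurable sets $S$.
\end{definition}

We rescale so that $(a,b)=(0,1)$, which changes neither the ranks nor $\psi$. For $0\le k\le n$, \emph{cell $k$} is the interval $(x_k,x_{k+1}]$. Its points have rank $k$, and its length is at least $1/\psi$. In particular $\psi\ge n+1$. We write $t_j=\lfloor q_jn\rfloor$ and $L=\lfloor\log m\rfloor+1$, so that $2^{L-1}\le m<2^L$.

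\section{\algoname~Algorithm}\label{sec:algo}

For $w\ge0$ define
\[
F_X(w)=\int_0^w e^{\eta r_X(u)}\,du .
\]
This is an increasing, piecewise linear bijection of $[0,\infty)$. On sorted data, Algorithm~\ref{alg:sq} inverts it in one pass, using $O(n+m)$ operations on real numbers.

\begin{algorithm}[H]
\caption{\algoname~(SQ)}\label{alg:sq}
\textbf{Input:} Database $X\subset(0,1)$ of size $n$, quantiles $q_1\le\dots\le q_m$, parameters $\eta,\lambda>0$.
\begin{algorithmic}[1]
\State Draw $K\in\mathbb Z$ and $\xi\in\reals^{2^L-1}$ with joint density $f(K,\xi)\propto\exp\bigl(-2\lambda(|K|+\|\xi\|_1)\bigr)$.
\State Let $Z_0=Z_{2^L}=0$.
\For{$h=2^{L-1},\dots,2,1$ and every odd multiple $j$ of $h$ with $0<j<2^L$}
\State Let $Z_j=\frac12(Z_{j-h}+Z_{j+h})+\xi_j$.\label{line:mid}
\EndFor
\For{$j=1,\dots,m$}
\State Let $T_j=\lfloor q_j(n+K)\rfloor-jK/2^L+Z_j-\frac12$.
\State Let $w_j=F_X^{-1}\bigl(e^{\eta T_1}+\dots+e^{\eta T_j}\bigr)$.
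\EndFor
\State \textbf{return} $v_j=\min\{w_j,1\}$ for $j=1,\dots,m$.
\end{algorithmic}
\end{algorithm}

The variable $K$ hides the size of the database, and $Z$ hides the position of an added point.

\subsection{Privacy Analysis}

Repeating $q_m$ until there are $2^L-1$ quantiles only appends outputs, so in this subsection we may assume that $m=2^L-1$. Let $g_n$ be the density of $T=(T_1,\dots,T_m)$ for databases of size $n$.

\begin{lemma}[Shifting the Targets]\label{lem:shift}
For all $T\in\reals^m$ and $0\le s_1\le\dots\le s_m\le1$, the values $g_{n+1}(T+s)$ and $g_n(T)$ are within a factor $e^{(L+2)\lambda}$ of each other.
\end{lemma}

\begin{proof}
Given $n$ and $K$, the map $\xi\mapsto T$ is affine, and triangular with unit diagonal in the order of Line~\ref{line:mid}. Hence $g_n(T)=\sum_K f(K,\xi)$, where $\xi$ is determined by $(n,K,T)$.

Put $s_0=0$ and $s_{2^L}=1$, and replace $(n,K,T)$ by $(n+1,K-1,T+s)$. Then $Z_j$ changes by $s_j-j/2^L$ for $0\le j\le2^L$. The linear term cancels in Line~\ref{line:mid}, so the change in $\xi_j$ has absolute value
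\[
\bigl|s_j-\tfrac12(s_{j-h}+s_{j+h})\bigr|\le\tfrac12(s_{j+h}-s_{j-h}).
\]
For each of the $L$ values of $h$, these bounds telescope to $\frac12$. Thus $|K|+\|\xi\|_1$ changes by at most $1+L/2$, and each term of the sum changes by a factor of at most $e^{(L+2)\lambda}$.
\end{proof}

\begin{lemma}[Differential Privacy]\label{lem:dp}
The SQ algorithm is $(\eta+(L+2)\lambda)$-DP.
\end{lemma}

\begin{proof}
The output is a function of $w=(w_1,\dots,w_m)$, so it suffices to compare densities of $w$. With $w_0=0$ we have
\begin{equation}\label{eq:T}
T_j=\frac1\eta\ln\int_{w_{j-1}}^{w_j}e^{\eta r_X(u)}\,du .
\end{equation}
This is a piecewise smooth bijection from $\{0<w_1<\dots<w_m\}$ onto $\reals^m$. Its Jacobian matrix is triangular, with diagonal entries $e^{\eta(r_X(w_j)-T_j)}/\eta$. So the density of $w$ is
\begin{equation}\label{eq:density}
g_n(T)\cdot\eta^{-m}\prod_{j=1}^m e^{\eta(r_X(w_j)-T_j)},\qquad\text{with $T$ given by \eqref{eq:T}.}
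\end{equation}
Fix $w$ and add a point $x$ to $X$. If $w_j\le x$, then $T_j$ and $r_X(w_j)$ are unchanged. If $x\le w_{j-1}$, then both grow by $1$. At most one index remains, and for it $T_j$ grows by some $\theta\in[0,1]$ while $r_X(w_j)$ grows by $1$. Hence the product in~\eqref{eq:density} changes by a factor in $[1,e^\eta]$. The factor $g_n(T)$ becomes $g_{n+1}(T+s)$ for a nondecreasing $s\in[0,1]^m$, and Lemma~\ref{lem:shift} applies.
\end{proof}

\subsection{Utility Analysis}

Write $T_j=t_j-\frac12+D_j$. We bound the noise $D_j$, and then bound the error in terms of the noise.

\begin{lemma}[Size of the Noise]\label{lem:noise}
$\E\,e^{\pm\lambda D_j}\le2(4/3)^L$ for every $j\in[m]$.
\end{lemma}

\begin{proof}
The variables $K,\xi_1,\xi_2,\dots$ are independent, and $\E\,e^{\pm\lambda\xi_j}=4/3$. Since $e^{(y+z)/2}\le(e^y+e^z)/2$, each of the $L$ rounds of Line~\ref{line:mid} multiplies the largest value of $\E\,e^{\pm\lambda Z_j}$ by at most $4/3$. So $\E\,e^{\pm\lambda Z_j}\le(4/3)^L$.

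Both $\lfloor q_j(n+K)\rfloor-t_j$ and $jK/2^L$ lie between $0$ and $K$, so $|D_j-Z_j|\le|K|$. Finally, summing geometric series gives $\E\,e^{\lambda|K|}=(1+e^{-\lambda})^2/(1+e^{-2\lambda})\le2$.
\end{proof}

\begin{lemma}[Error of a Cut]\label{lem:cut}
Let $k\ge1$. If $r_X(v_j)=t_j-k$, then $k-\frac12\le-D_j$. If $r_X(v_j)=t_j+k$, then
\begin{equation}\label{eq:over}
\sum_{p=1}^k e^{\eta(p-1/2)}\le\psi\sum_{i=1}^m e^{\eta D_i}.
\end{equation}
\end{lemma}

\begin{proof}
The points $v_j$ and $w_j$ have the same rank. In the first case this rank is less than $n$, so $w_j<1$ and $e^{\eta T_j}\le F_X(w_j)\le e^{\eta(t_j-k)}$. In the second case $(0,w_j)$ contains cells $t_j,\dots,t_j+k-1$. As $t_i\le t_j$ for $i\le j$,
\[
\frac1\psi\sum_{p=1}^k e^{\eta(t_j+p-1)}\le F_X(w_j)=\sum_{i\le j}e^{\eta T_i}\le e^{\eta(t_j-1/2)}\sum_{i=1}^m e^{\eta D_i}.\qedhere
\]
\end{proof}

\begin{theorem}[General Quantiles Utility]\label{thm:main}
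Let $\eps>0$, and set $\eta=\eps/2$ and $\lambda=\eps/(2L+4)$. Then the SQ algorithm is $\eps$-DP. For every database, all quantiles and every $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\Err\le\frac4\eps\left(\ln(\psi m)+(\log m+3)\ln\frac{6m^2}{\beta}\right).
\]
\end{theorem}

\begin{proof}
Privacy is Lemma~\ref{lem:dp}. Let $D=\max_j|D_j|$. Lemma~\ref{lem:noise} gives $\E\,e^{\lambda D}\le4m(4/3)^L\le6m^2$, so by Markov's inequality $D\le\ln(6m^2/\beta)/\lambda$ with probability at least $1-\beta$. If $\Err\ge1$, apply Lemma~\ref{lem:cut} with $k=\Err$, keeping only the last term on the left of~\eqref{eq:over}. This gives
\[
\tfrac12\Err\le\Err-\tfrac12\le D+\ln(\psi m)/\eta.\qedhere
\]
\end{proof}

An empty database has no error, and every other database has $\psi\ge2$. So Theorem~\ref{thm:main} gives $\Err=O(B)$ for all values of the parameters, which completes the proof of the asymptotic bound in~\eqref{eq:B}.

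\paragraph{The explicit constant.}
The same lemmas yield the constant $2$ when the privacy budget is divided differently.

\begin{theorem}\label{thm:const}
Let $m\ge3$ and set $\eta=\lambda=\eps/(L+3)$. Then the SQ algorithm is $\eps$-DP. With probability at least $1-\beta$, its error is at most $B$ if $\eps\le1$, and at most $B+4$ if $\eps>1$.
\end{theorem}

\begin{proof}
Privacy is again Lemma~\ref{lem:dp}. Let $c=2(\log m+1)/(L+3)$, so that $\eta B=c\ln(\psi m/\beta)$. Since $m\ge3$ we have $c\ge1$. As $\Err\le n$, we may assume that $n>B$. Then $\psi\ge2$ and $\psi>B\ge\ln(\psi m)/\eta$.

The left side of~\eqref{eq:over} equals $(e^{\eta k}-1)/(2\sinh\frac\eta2)$. So Lemma~\ref{lem:cut} gives
\[
e^{\eta\Err}\le1+\sum_{i=1}^m\Bigl(2\psi\sinh\tfrac\eta2\cdot e^{\eta D_i}+e^{\eta/2}e^{-\eta D_i}\Bigr).
\]
For $L\ge3$ we have $\psi m\ge2^L\ge(4/3)^{L+3}$ and $c-1\ge\frac{L-3}{L+3}$, hence $(4/3)^{L-3}\le(\psi m)^{c-1}$. By Lemma~\ref{lem:noise},
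\[
\E\,e^{\eta\Err}\le A\,(\psi m)^c,\qquad\text{where}\quad
A=\frac1{\psi m}+2\left(\frac43\right)^{\min\{L,3\}}\left(2\sinh\frac\eta2+\frac{e^{\eta/2}}{\psi}\right).
\]
By Markov's inequality, $\Err\le B+(\ln A)/\eta$ except with probability at most $\beta^c\le\beta$. It remains to bound $A$.
\begin{itemize}
\item If $\eps\le1$ and $m=3$, then $\eta\le\frac15$ and $\psi>5\ln(3\psi)$. This forces $\psi>20$, so $A<0.93$.
\item If $\eps\le1$ and $m\ge4$, then $\eta\le\frac16$ and $\psi>6\ln(4\psi)$. This forces $\psi>28$, so $A<0.99$.
\item For any $\eps$, we have $1/\psi<\eta/\ln6$ and $2\sinh\frac\eta2\le\eta e^{\eta/2}$, so $A\le8\eta e^{\eta/2}\le e^{4\eta}$.\qedhere
\end{itemize}
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chan et~al.(2011)]{CSS}
T.-H.~H. Chan, E.~Shi, and D.~Song.
Private and continual release of statistics.
\emph{ACM Transactions on Information and System Security}, 14(3), 2011.

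\bibitem[Durfee(2023)]{Durfee}
D.~Durfee.
Unbounded differentially private quantile and maximum estimation.
arXiv:2305.01177, 2023.

\bibitem[Dwork et~al.(2006)]{DMNS}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem[Dwork et~al.(2010)]{DNPR}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum.
Differential privacy under continual observation.
In \emph{STOC}, 2010.

\bibitem[Dwork et~al.(2015)]{DNRR}
C.~Dwork, M.~Naor, O.~Reingold, and G.~N. Rothblum.
Pure differential privacy for rectangle queries via private partitions.
In \emph{ASIACRYPT}, 2015.

\bibitem[Gillenwater et~al.(2021)]{GJK}
J.~Gillenwater, M.~Joseph, and A.~Kulesza.
Differentially private quantiles.
In \emph{ICML}, 2021.

\bibitem[Imola et~al.(2025)]{IBK}
J.~Imola, F.~Boninsegna, H.~Keller, A.~Aamand, A.~Roy Chowdhury, and R.~Pagh.
Differentially private quantiles with smaller error.
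In \emph{NeurIPS}, 2025. arXiv:2505.13662.

\bibitem[Kaplan et~al.(2021)]{KSS}
H.~Kaplan, S.~Schnapp, and U.~Stemmer.
Differentially private approximate quantiles.
arXiv:2110.05429, October 2021. Statements are quoted from this version. A conference version appeared in \emph{ICML}, 2022.

\bibitem[Lalanne et~al.(2023)]{LGG}
C.~Lalanne, A.~Garivier, and R.~Gribonval.
Private statistical estimation of many quantiles.
arXiv:2302.06943, 2023.

\bibitem[McSherry and Talwar(2007)]{MT}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{FOCS}, 2007.

\bibitem[Smith(2011)]{Smith}
A.~Smith.
Privacy-preserving statistical estimation with optimal convergence rates.
In \emph{STOC}, 2011.

\bibitem[Xiao et~al.(2010)]{XWG}
X.~Xiao, G.~Wang, and J.~Gehrke.
Differential privacy via wavelet transforms.
In \emph{ICDE}, 2010.

\end{thebibliography}

\newpage
\begin{center}{\bf\Large Appendix}\end{center}
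\appendix

\section{One or Two Quantiles}\label{app:single}

Theorem~\ref{thm:main} covers every $m$, but Theorem~\ref{thm:const} omits $m\le2$. There $m=\log m+1$, and the standard mechanism of \citet{Smith} attains $B$. We recall the argument. Let $\mu=\eps/(2m)$, and draw each $v_j\in(0,1)$ independently with density proportional to $e^{-\mu|r_X(v_j)-t_j|}$.

Adding a point raises each of $r_X(v)$ and $t_j$ by $0$ or $1$. So each weight and each normalizing constant changes by a factor of at most $e^\mu$, and the joint density changes by a factor of at most $e^{2\mu m}=e^\eps$. Cell $t_j$ contributes at least $1/\psi$ to the $j$th normalizing constant, so $\E\,e^{\mu|r_X(v_j)-t_j|}\le\psi$. Hence $\E\,e^{\mu\Err}\le\psi m$, and Markov's inequality gives $\Err\le B$ with probability at least $1-\beta$.

\section{The Error of the AQ Algorithm}\label{app:aq}

This appendix shows that no proof of~\eqref{eq:B} can keep the original algorithm. It is not used in Section~\ref{sec:algo}.

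Let $m=2^L-1$ and $q_j=j/2^L$, and put $\mu=\eps/(2(\log m+1))$, so that $B=\ln(\psi m/\beta)/\mu$. On this input every call of AQ estimates a median. A call on a range whose endpoints have ranks $r$ and $r'$ draws a point $v$ of that range with density proportional to
\[
\exp\bigl(-\mu\,\bigl|r_X(v)-\lfloor(r+r')/2\rfloor\bigr|\bigr),
\]
and then recurses on the two sides of $v$.

\begin{proposition}
Fix $\eps>0$, $\beta\in(0,1)$ and $L\ge2$. There is a sequence of databases on which, with probability tending to $1$, the error of AQ is at least $(L/3-o(1))B$.
\end{proposition}

\begin{proof}
Let $G$ tend to infinity through multiples of $2^L$, and let $n=2^L(L+3)G$. Put $\tau_{-1}=0$, $\tau_0=n$ and $d_{-1}=d_0=0$. For $1\le i\le L$ define the integers
\[
\tau_i=\tfrac12(\tau_{i-1}+\tau_{i-2}),\qquad d_i=\tfrac12(d_{i-1}+d_{i-2})+G.
\]
The $\tau_i$ are distinct multiples of $(L+3)G$, and $0\le d_i\le LG$. So the numbers $\rho_i=\tau_i+d_i$ are ordered like the $\tau_i$, and any two of them differ by at least $3G$. Choose the domain and the data so that cells $\rho_1,\dots,\rho_L$ have length $e^{2\mu G}$ and all other cells have length $1$. Then $\psi=n+1-L+Le^{2\mu G}$, so $B=(2+o(1))G$.

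Let $u_{-1}=a$ and $u_0=b$, and for $1\le i\le L$ let $u_i$ be the estimate of the quantile $\tau_i/n$. AQ draws $u_i$ from the range between $u_{i-1}$ and $u_{i-2}$. Suppose that these two points have ranks $\rho_{i-1}$ and $\rho_{i-2}$. Then the call aims at rank $\rho_i-G$. Cell $\rho_i$ lies inside the range and has total weight $e^{\mu G}$. Every other long cell is at least $2G$ ranks from the target, so each of the other $n$ cells has weight at most $1$. Hence $r_X(u_i)=\rho_i$ except with probability at most $ne^{-\mu G}$.

With probability at least $1-Lne^{-\mu G}=1-o(1)$, every $u_i$ therefore has error exactly $d_i$. The quantity $d_i+\frac12d_{i-1}$ grows by $G$ at each step, so $d_L+\frac12d_{L-1}=LG$. Thus $\max\{d_L,d_{L-1}\}\ge2LG/3=(L/3-o(1))B$.
\end{proof}

So AQ violates the explicit bound in~\eqref{eq:B} at $m=15$, and it violates the asymptotic bound as $m$ grows.

\end{document}
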